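# An augmenting path algorithm for minimum (2,r)-metrics and integer multiflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undirected network with nonnegative integer capacities whose terminals are the nodes of $K_{2,r}$. Karzanov showed that a minimum $(2,r)$-metric can be found by a combinatorial algorithm in weakly polynomial time, together with a maximum integer multiflow when the capacities are inner Eulerian. We give a short proof of this theorem. A search in a digraph of labelled nodes either certifies optimality or finds an augmenting path. In the second case, switching two routes of the multiflow either raises its value or shortens the augmenting path. The only result used without proof is the path decomposition of an ordinary flow. In particular, the min-max theorem of Karzanov and Manoussakis, on which the original proof depends, becomes a consequence.

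## 1. Introduction

Let $G=(V,E)$ be an undirected graph without loops, with capacities $c:E\to\mathbb Z_+$, and let $\|c\|$ be the largest capacity. A set $T\subseteq V$ of *terminals* is partitioned into $A=\{s_1,s_2\}$ and $B=\{t_1,\dots,t_r\}$. The other nodes are *inner*. We call $c$ *inner Eulerian* if the total capacity of the edges at each inner node is even.

Let $\mu$ be the path metric of the complete bipartite graph with parts $A$ and $B$. Thus two different terminals are at distance 2 if they lie in the same part, and at distance 1 otherwise. A *placement* is a map $p:V\to T$ that fixes each terminal. It defines the *$(2,r)$-metric* $m_p(uv)=\mu(p(u),p(v))$.

Walks may repeat nodes and edges, and $\chi^P(e)$ is the number of times a walk $P$ uses an edge $e$. A *route* is a walk whose ends are two different terminals. The *value* $\mu(P)$ of a route is the $\mu$-distance between its ends, and the value of a closed walk is 0. A *multiflow* $f$ is a finite family of routes with weights $\lambda_P\ge0$ such that $\sum\lambda_P\chi^P\le c$. Its value is $\langle\mu,f\rangle=\sum\lambda_P\mu(P)$. It is *integer* if all its weights are. We study two problems:

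(1.1) Find a placement $p$ minimizing $c\cdot m_p=\sum_{e\in E}c(e)m_p(e)$.

(1.2) Find an integer multiflow of maximum value.

Write $m_p(P)=m_p\cdot\chi^P$. The triangle inequality gives $m_p(P)\ge\mu(P)$ for every route or closed walk $P$, and we call $P$ *tight* for $p$ if equality holds. Summing over a multiflow, we obtain

$$\langle\mu,f\rangle\le c\cdot m_p\qquad\text{for all } f \text{ and } p. \tag{1.3}$$

Karzanov and Manoussakis [10] proved that the optima of (1.1) and (1.2) coincide for inner Eulerian $c$. Their algorithm relies on the ellipsoid method. Karzanov [9] then found a combinatorial algorithm whose running time is polynomial in $|V|,|E|$ and linear in $\log\|c\|$. We prove both results at once, with an explicit time bound.

**Theorem 1.1** (cf. [9, 10]). *There is a combinatorial algorithm that, for any $r\ge1$, any $G$ and any $c:E\to\mathbb Z_+$, finds a minimum $(2,r)$-metric $m_p$. If $c$ is inner Eulerian, it also finds an integer multiflow $f$ with $\langle\mu,f\rangle=c\cdot m_p$, which is therefore maximum among all multiflows. The algorithm performs $O(r^5|V|^3|E|^2\log(\|c\|+2))$ elementary operations, and its only arithmetic is addition, subtraction, comparison and halving of integers.*

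The proof in [9] has three levels. The lowest tests a multiflow for maximality by means of seven operations on fractional multiflows. The middle one reduces the inner degrees to at most four and splits off nodes, calling the test for each candidate splitting. To show that a suitable splitting can be arranged, it uses the theorem of [10], a further labelling procedure, and the two-commodity theorem of Rothschild and Whinston [13]. The highest level scales the capacities.

Later work placed the problem in more general theories. Hirai [5] proved integrality results for a much wider class of weights. Problem (1.1) is also a case of submodular minimization on a product of modular lattices, for which the algorithms of Fujishige et al. [4] (for diamonds) and Mizutani [12] use the ellipsoid method. We know of no combinatorial polynomial algorithm for (1.1) and (1.2) other than that of [9].

We replace the two lower levels of [9], and the theorems they invoke, by a direct proof of the following alternative. It involves neither capacities nor weights. Families may have repeated members, and $\chi^{\mathcal F}$ and $\mu(\mathcal F)$ denote the sums of $\chi^P$ and $\mu(P)$ over a family $\mathcal F$.

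**Theorem 1.2.** *Let $r\ge2$, and let $\mathcal F$ be a family of routes and nontrivial closed walks, of total length $\ell$. In $O(r|V|(\ell+r|V|))$ time one can find either*

(i) *a placement for which every member of $\mathcal F$ is tight, or*

(ii) *a family $\mathcal F'$ of routes with $\chi^{\mathcal F'}\le\chi^{\mathcal F}$ and $\mu(\mathcal F')>\mu(\mathcal F)$.*

Several of the ideas come from earlier work. Switching paths at a common node goes back to Cherkassky [3] and Lomonosov [11]. Babenko and Karzanov [2, Section 2] switch along an augmenting sequence in a decomposition of an inner Eulerian graph, for multiflows in which all routes have equal value. On routes with both ends in $B$, our labelling rule is essentially the one Iwata and Yokoi [8] use for edge-disjoint $T$-paths, and our stationary steps correspond to their loops. Labelled augmenting walks also occur in Hirai and Iwamasa [6]. Our placement is modelled on the partition in [9, Lemma 2.1], and the use of one copy of each weighted path is taken from [9, Section 4]. What we add is a single labelling that covers all types of routes, and the observation (Lemma 3.1) that a suitable switch preserves an initial segment of the augmenting path.

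Section 2 describes the labelling and obtains outcome (i). Section 3 obtains outcome (ii) and completes the proof of Theorem 1.2. Section 4 deduces Theorem 1.1, and Section 5 contains final remarks.

## 2. Labelling and the optimality certificate

In this section and the next, $r\ge2$ and $\mathcal P$ is a finite family of routes. Each route is considered in both of its directions. A *step* of a route in a given direction is a pair $(u,v)$ such that the route passes along an edge from $u$ to $v$, or $u=v$ is a node of the route (a *stationary* step).

We use the elements of $B$ as labels. The digraph $\Gamma(\mathcal P)$ has node set $V\times B$, and its arcs are given by one rule:

(2.1) Let $(u,v)$ be a step of a route of $\mathcal P$ traversed from $\alpha$ to $\beta$, where $\beta\ne s_2$. For each label $a\ne\alpha$ there is an arc from $(u,a)$ to $(v,b)$, where $b=\beta$ if $\beta\in B$, and $b=a$ if $\beta=s_1$.

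In words, a label cannot move towards $s_2$, or away from the terminal it names. It stays unchanged when it moves towards $s_1$, and it becomes $t$ when it moves towards $t\in B$.

The *sources* are the pairs $(s_1,a)$ with $a\in B$. A pair $(v,a)$ is a *sink* if $v$ lies on an $s_2$–$t$ route of $\mathcal P$ with $t\in B-\{a\}$. An *augmenting path* is a simple directed path in $\Gamma(\mathcal P)$, possibly without arcs, from a source to a sink.

Let $L(v)$ be the set of labels $a$ such that $(v,a)$ is reachable from a source, and define

$$p(v)=\begin{cases}s_2&\text{if } L(v)=\emptyset,\\ t&\text{if } L(v)=\{t\},\\ s_1&\text{if } |L(v)|\ge2.\end{cases} \tag{2.2}$$

**Lemma 2.1.** *Suppose that $\mathcal P$ contains an $s$–$t$ route for all $s\in A$ and $t\in B$, and that there is no augmenting path. Then $p$ is a placement, and every route of $\mathcal P$ is tight for $p$.*

**Proof.** Let $t\in B$. On an $s_1$–$t$ route the label $t$ moves from the source $(s_1,t)$ to every node, so $t\in L(v)$ throughout. On an $s_2$–$t$ route we have $L(v)\subseteq\{t\}$ throughout, since no sink is reachable. Hence $L(t)=\{t\}$ and, as $r\ge2$, $L(s_2)=\emptyset$. Also $L(s_1)=B$. So $p$ is a placement.

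Consider a route from $s_2$ to $s_1$, from $s_2$ to $t$, or from $t$ to $s_1$. The sets $L(v)$ are nondecreasing under inclusion along it. Indeed, in the first case (2.1) passes on every label. In the second it passes on $t$, the only label that can occur. In the third it passes on every label other than $t$, and $t$ is present everywhere. Therefore $p(v)$ moves monotonically along one shortest path of $K_{2,r}$ from $s_2$ to $s_1$, and the route is tight.

It remains to consider a route $P$ from $t$ to $t'$, where $t,t'\in B$. Let $X$ be the set of positions on $P$ whose node has a label other than $t'$. Let $Y$ be the set of positions whose node has a label other than $t$. By (2.1), the node at a position of $Y$ has the label $t'$, and so does the next node. Thus $Y$ is a final segment of $P$, and $t'\in L(v)$ on $Y$. Symmetrically, $X$ is an initial segment, and $t\in L(v)$ on $X$.

It follows that $p$ equals $t$ on $X-Y$, $t'$ on $Y-X$, $s_1$ on $X\cap Y$, and $s_2$ outside $X\cup Y$. The two segments cannot both overlap and leave a gap. So the image of $P$ is $t,\dots,t,s,\dots,s,t',\dots,t'$ for a single $s\in A$, where the middle block may be empty. Hence $m_p(P)=2=\mu(P)$. ∎

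## 3. Augmentation by switching

Cutting two routes at an occurrence of a common node $v$ produces four *halves*. Each half is a walk, possibly trivial, from $v$ to a terminal, which we call its *end*. A *switch* joins these halves in two pairs so that the halves in each pair have different ends. It yields two routes that together use the same edges as before. The original pairing also counts as a switch.

**Lemma 3.1.** *Let $z_0z_1\dots z_h$ be an augmenting path for $\mathcal P$. By one switch, or by cutting one route in two, we can obtain a family $\mathcal P'$ of routes such that either $\mu(\mathcal P')>\mu(\mathcal P)$, or $\mu(\mathcal P')=\mu(\mathcal P)$ and $z_0\dots z_i$ is an augmenting path for $\mathcal P'$ for some $i<h$.*

**Proof.** Let $z_h=(v,b)$, and let $R\in\mathcal P$ be an $s_2$–$t$ route through $v$ with $t\in B-\{b\}$. If $h=0$, then $v=s_1$, and cutting $R$ at $v$ raises its value from 1 to 3.

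Let $h\ge1$. The last arc comes from a step $(u,v)$ of a route $Q$ traversed from $\alpha$ to $\beta$. By (2.1) and $b\ne t$, we have $\beta\notin\{s_2,t\}$. In particular $Q\ne R$. Cut $R$ at $v$, and cut $Q$ at the occurrence of $v$ where this step finishes. Denote the halves of $Q$ by $Q^\alpha$ and $Q^\beta$, according to their ends. The step $(u,v)$ lies on $Q^\alpha$ and is directed away from $\alpha$.

Suppose that the ends of $Q$ are $s_1$ and some $t'\in B-\{t\}$. A switch then produces an $s_1$–$s_2$ route and a $t$–$t'$ route. This raises the value from $1+1$ to $2+2$, and we are done. Otherwise,

(3.1) either $\alpha\in\{s_2,t\}$, or $\alpha,\beta,t$ are three different elements of $B$.

In the first case of (3.1) there are two switches, and they give the same pairs of ends. In the second there are three, each of total value $1+2$. So all the families obtained from $\mathcal P$ by switching these four halves have the same value. Call a node of $V\times B$ *critical* if it is a sink for at least one of these families. We claim:

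(3.2) A noncritical node $(x,a)$ has the same out-neighbours in the digraphs of all these families.

Only the steps of the two switched routes need attention, and each of them lies on one of the halves. Fix a half $K$ with end $\gamma$, and a step $(x,y)$ on $K$, directed towards or away from $\gamma$. By (3.1), one of the following three cases occurs.

(a) *$K=Q^\beta$ and $\alpha\in\{s_2,t\}$.* Every switch joins $K$ to a half with end $\alpha$, so rule (2.1) acts on $K$ in the same way.

(b) *$\gamma=s_2$.* A step towards $\gamma$ gives no arc. In any switch, the half joined to $K$ ends at $s_1$ or in $B$. If it ends in $B$, then it ends at $a$, because $(x,a)$ is not critical. Either way, a step away from $\gamma$ gives the arc from $(x,a)$ to $(y,a)$.

(c) *$\gamma\in B$, and some switch joins $K$ to a half with end $s_2$.* Then $a=\gamma$, because $(x,a)$ is not critical. So a step away from $\gamma$ gives no arc leaving $(x,a)$. In any switch, the half joined to $K$ has an end other than $a$. So a step towards $\gamma$ gives the arc from $(x,a)$ to $(y,a)$.

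In each case the outcome does not depend on the switch. This proves (3.2).

Next, $z_{h-1}=(u,a)$ is critical. Suppose not, and apply the above cases to the step $(u,v)$ on $K=Q^\alpha$. This step is directed away from $\alpha$ and gives an arc leaving $(u,a)$, so case (b) holds and $b=a$. But $Q^\alpha$ can be joined to the half of $R$ with end $t$, so (b) also gives $t=a$. This contradicts $b\ne t$.

Let $z_i$ be the first critical node of the augmenting path. Then $i<h$. Choose a switch that makes $z_i$ a sink, and let $\mathcal P'$ be the resulting family. By (3.2), all arcs of $z_0\dots z_i$ belong to $\Gamma(\mathcal P')$. ∎

For example, the routes $s_1xt_1$, $s_2xys_1$ and $s_2yt_2$ have total value 4 and admit the augmenting path $(s_1,t_1),(x,t_1),(y,t_1)$. A switch at $y$ creates $s_2ys_1$ and $s_2xyt_2$, which makes $(x,t_1)$ a sink. A switch at $x$ then creates $s_1xs_2$ and $t_1xyt_2$, and the total value becomes 6.

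**Proof of Theorem 1.2.** For all $s\in A$ and $t\in B$, add a new edge $st$ to $G$ and put it into the family as a route. As long as some closed walk of the family shares a node with a route, insert the closed walk into that route. Let $\mathcal P$ be the resulting family of routes. Then $\mu(\mathcal P)=\mu(\mathcal F)+2r$, and the remaining closed walks meet no route. Search $\Gamma(\mathcal P)$ from its sources.

Suppose that no sink is reached. By Lemma 2.1, every route of $\mathcal P$ is tight for the placement (2.2). Hence the original routes are tight, and the closed walks inserted into routes have $m_p$-length zero. The nodes of the remaining closed walks have no labels, so these walks have $m_p$-length zero too. This is outcome (i).

Otherwise we have an augmenting path with fewer than $r|V|$ arcs. At most $r|V|$ applications of Lemma 3.1 give a family of routes with the same edges as $\mathcal P$ and with value greater than $\mu(\mathcal F)+2r$. Delete the $2r$ new edges one at a time. Each deletion breaks a walk into two walks with ends in $T$, and by the triangle inequality it lowers the total value by at most 1. Discarding the closed and trivial pieces gives outcome (ii).

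The insertions take one graph search. The digraph $\Gamma(\mathcal P)$ has $r|V|$ nodes and $O(r(\ell+r))$ arcs. Each application of Lemma 3.1 needs a bounded number of scans of the routes and of the augmenting path, which takes $O(\ell+r|V|)$ time. The stated bound follows. ∎

## 4. Scaling the weights

Assume for now that $r\ge2$ and that $c$ is nonzero and inner Eulerian. A *decomposition* $\mathcal D$ is a family of routes and nontrivial closed walks with positive integer weights $\lambda_P$ such that $\sum\lambda_P\chi^P=c$. Its routes form an integer multiflow, whose value we denote by $\langle\mu,\mathcal D\rangle$. For every placement $p$,

$$c\cdot m_p-\langle\mu,\mathcal D\rangle=\sum_{P\in\mathcal D}\lambda_P\bigl(m_p(P)-\mu(P)\bigr). \tag{4.1}$$

We use the standard flow decomposition theorem [1, Section 3.5]: an integer $s$–$t$ flow in a digraph with $n$ nodes and $k$ arcs can be written, in $O(nk)$ time, as a sum of at most $k$ simple directed $s$–$t$ paths and circuits with positive integer weights. Put $M=|T|^2|V||E|$. The total length of a weighted family is counted without its weights.

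**Lemma 4.1.** *Given an integer multiflow $f$ of total length $O(M)$, one can find in $O(M)$ time a decomposition of value at least $\langle\mu,f\rangle$ and of total length at most $M$, all of whose routes are simple.*

**Proof.** For each pair of terminals $s,t$, direct the $s$–$t$ routes of $f$ from $s$ to $t$, add them up, and cancel opposite flows on each edge. Decompose the resulting flow and discard the circuits. This keeps the value and leaves at most $|E|$ simple routes for each pair.

The unused capacity $\Delta$ is nonnegative and inner Eulerian. So the edges with odd $\Delta(e)$ split into at most $|E|$ simple circuits and simple routes. Add these with weight 1. For each edge $e$ with $\Delta(e)\ge2$, add the closed walk that goes along $e$ and back, with weight $\lfloor\Delta(e)/2\rfloor$.

The result is a decomposition with at most $\bigl(\binom{|T|}2+2\bigr)|E|\le|T|^2|E|$ members, each of length at most $|V|$. ∎

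The algorithm follows the usual threshold scheme for maximum flows [1, Section 7.3]. Obtain an initial $\mathcal D$ by applying Lemma 4.1 to the empty multiflow. Let $\delta$ be the largest power of 2 not exceeding $\|c\|$. Then repeat the following step.

(4.2) Let $\mathcal F$ consist of one copy of each member of $\mathcal D$ of weight at least $\delta$, and apply Theorem 1.2 to $\mathcal F$.

- If it returns a placement $p$, stop when $\delta=1$, and otherwise halve $\delta$.
- If it returns a family $\mathcal F'$, *augment*: subtract $\delta$ from the weight of each member of $\mathcal F$, add the routes of $\mathcal F'$ with weight $\delta$, and drop the closed walks. Apply Lemma 4.1 to this multiflow to obtain the next $\mathcal D$.

**Proof of Theorem 1.1.** An augmentation respects the capacities because $\chi^{\mathcal F'}\le\chi^{\mathcal F}$. For the same reason, the multiflow passed to Lemma 4.1 has total length at most $2M$. Each augmentation raises the value by at least $\delta$.

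When (4.2) returns a placement $p$, only the members of weight at most $\delta-1$ contribute to (4.1). Since $m_p(e)\le2$ for every edge,

$$c\cdot m_p-\langle\mu,\mathcal D\rangle\le2M(\delta-1). \tag{4.3}$$

For $\delta=1$, this and (1.3) give $c\cdot m_p=\langle\mu,\mathcal D\rangle$. So $p$ is an optimal placement, and the routes of $\mathcal D$ form a maximum multiflow.

Let $\tau$ be the optimum of (1.1). When a value of $\delta$ is first used, we have $\tau-\langle\mu,\mathcal D\rangle\le4M\delta$. For the initial value this follows from $\tau\le2|E|\,\|c\|\le4|E|\delta$. For later values it follows from (4.3) applied with $2\delta$. By (1.3), there are therefore at most $4M$ augmentations for each $\delta$.

One execution of (4.2) takes $O(r|V|M)$ time. The total is $O(r|V|M^2\log(\|c\|+2))$, which is the stated bound.

It remains to remove the assumptions made at the start of this section. The case $c=0$ is trivial. If $c$ is not inner Eulerian, run the algorithm on $2c$, which has the same optimal placements. If $r=1$, add an isolated terminal $t_2$, and afterwards move to $t_1$ every original node placed at $t_2$. No route meets $t_2$ and the move increases no distance, so equality in (1.3) is preserved. ∎

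## 5. Concluding remarks and an open question

For arbitrary $c:E\to\mathbb Z_+$, halving the multiflow found for $2c$ gives a half-integer multiflow of value $\tau$. So the proof also shows that the maximum value of a fractional multiflow equals the optimum of (1.1), without using linear programming duality.

Section 5 of [9] reduces the minimum 0-extension problem for the graphs called *sparse frames* there to minimum cut and minimum $(2,r)$-metric computations. That reduction uses the $(2,r)$-metric algorithm only as a subroutine, so it applies unchanged with the algorithm above. For the relation between (1.1) and representations by minimum cuts, see Iwamasa [7].

The algorithm is weakly polynomial, as is the one in [9]. We do not settle Karzanov's question of whether a combinatorial strongly polynomial algorithm exists. The size of the capacities enters our bound only through the number of values of $\delta$, which suggests asking whether some rule for choosing augmenting paths makes scaling unnecessary.

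## References

[1] R. K. Ahuja, T. L. Magnanti and J. B. Orlin: *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[2] M. A. Babenko and A. V. Karzanov: Free multiflows in bidirected and skew-symmetric graphs, *Discrete Applied Math.*, **155** (2007), 1715–1730.

[3] B. V. Cherkassky: A solution of a problem on multicommodity flows in a network, *Ekonomika i Matematicheskie Metody*, **13** (1977), 143–151, in Russian.

[4] S. Fujishige, T. Király, K. Makino, K. Takazawa and S. Tanigawa: Minimizing submodular functions on diamonds via generalized fractional matroid matchings, *J. Combin. Theory Ser. B*, **157** (2022), 294–345.

[5] H. Hirai: The maximum multiflow problems with bounded fractionality, *Math. Oper. Res.*, **39** (2014), 60–104.

[6] H. Hirai and Y. Iwamasa: A combinatorial algorithm for computing the rank of a generic partitioned matrix with $2\times2$ submatrices, arXiv:2004.10443.

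[7] Y. Iwamasa: On a general framework for network representability in discrete optimization, arXiv:1609.03137.

[8] S. Iwata and Y. Yokoi: Finding maximum edge-disjoint paths between multiple terminals, arXiv:1909.07919.

[9] A. V. Karzanov: A combinatorial algorithm for the minimum $(2,r)$-metric problem and some generalizations, *Combinatorica*, **18** (1998), 549–568.

[10] A. V. Karzanov and Y. Manoussakis: Minimum $(2,r)$-metrics and integer multiflows, *European J. Combinatorics*, **17** (1996), 223–232.

[11] M. V. Lomonosov: Combinatorial approaches to multiflow problems, *Discrete Applied Math.*, **11** (1985), 1–94.

[12] R. Mizutani: A polynomial time algorithm for minimizing submodular functions on modular lattices, arXiv:2612.47210.

[13] B. Rothschild and A. Whinston: On two-commodity network flows, *Operations Research*, **14** (1966), 377–387.
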